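# What a Performance Table Is Worth under Distribution Shift: Sharp Generalization Bounds for Algorithm Selection

Claude

*Autonomous unpublished manuscript*

**Abstract.** A selector that reads algorithm features is trained on a table of $n$ problems by $K$ algorithms and then applied to pairs from another distribution. Wu et al. (2024) stated an error bound of order $(1+\chi^2)^{3/4}(nK)^{-1/4}$ for this setting. We determine the minimax rate for their network model. The shift splits into a problem part, an algorithm part and a joint part, which are offset by $n$, $K$ and $nK$ respectively. The joint part saturates at a level exponential in the squared network norm. We also prove a model-free theorem: under bounded density ratios, the table contains an i.i.d. sample from the test distribution, and we determine its worst-case size up to a logarithm that cannot be removed. Finally, we show that performance complementarity raises the number of unseen algorithms among which one can select from order $K$ to order $nK$, and no further.

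## 1 Introduction

Different algorithms tend to win on different instances of a problem. Algorithm selection exploits this performance complementarity by choosing a solver for each instance [2]. A model that receives predefined algorithm features can also score candidates that were never run. Its training data form a table of $n$ problems by $K$ algorithms, and its test pairs may follow a different distribution.

Wu et al. [1] analyzed this setting for networks whose Frobenius norms have a bounded product. Let $R$ be that product divided by the margin, and let $\rho=1+\chi^2$ measure the shift. Their Corollary 4 has the slack term $R\rho^{3/4}(nK)^{-1/4}$, and they advise against large models under strong shift. The derivation treats the $nK$ cells as independent, and no lower bound is given.

Related results fall into two groups. Studies of covariate shift assume independent examples, whether they concern importance weighting [3], kernel regression [4] or neural regression [5]. Studies of networked and dyadic examples allow shared rows and columns but keep the distribution fixed [6]–[8]. The effective sample size of [6] is $\min(n,K)$ for a full table. Combining the two approaches gives the rate $R\sqrt{\rho/\min(n,K)}$, which the diagonal of the table already attains.

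Neither rate is the correct one. Let $\rho_P$ and $\rho_A$ be the analogues of $\rho$ for the problem and algorithm marginals. We reach the following conclusions.

- **The minimax rate has three terms.** Up to constants and truncation at one, it is
$$R\sqrt{\frac{\rho_P}{n}}+R\sqrt{\frac{\rho_A}{K}}+\min\left\{R\sqrt{\frac{\rho}{nK}},\ e^{\Theta(R^2)}\sqrt{\min\Big(\frac{\rho_P}{n},\frac{\rho_A}{K}\Big)}\right\}.$$
A square table therefore tolerates a joint divergence of order $n^2/R^2$, whereas its diagonal tolerates order $n/R^2$.
- **The product $nK$ has a meaning independent of the model.** Suppose the three density ratios are at most $\lambda_P$, $\lambda_A$ and $\lambda$. The table contains $m$ i.i.d. test pairs once $n\gtrsim m\lambda_P$, $K\gtrsim m\lambda_A$ and $nK\gtrsim m\lambda\ln m$. None of these conditions can be dropped, and neither can the logarithm.
- **Complementarity permits selection in large unseen portfolios.** Suppose that none of $M$ new candidates needs to be chosen more than $\lambda_A$ times as often as the average. For $R^2\gtrsim\ln M$, the minimax regret is $\min\{1,R^2(1/n+\lambda_A/K+M/(nK))\}$, up to logarithmic factors.

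Several ingredients have precedents. The three-term form is that of the variance of a two-sample U-statistic, in the tradition of Hoeffding [9]. Choosing *one* correlated pair from two independent lists is the subject of the mutual covering lemma [10], sharpened by Liu, Yassaee and Verdú [11]. Applying such a result to $m$ disjoint subtables requires $nK\gtrsim m^2\lambda$. To our knowledge, the nearly linear dependence on $m$ is new. The scale $e^{\Theta(R^2)}$ appears in Magen and Shamir's study of Lipschitz functions of a Frobenius-bounded layer [12]. Our selector uses version-space pessimism from offline reinforcement learning [13].

## 2 Predefined Feature-based Model and Distribution Shift

This section fixes the model and then defines the three measures of shift.

### 2.1 Model and Notation

Problem features $p\in\mathcal P$ and algorithm features $a\in\mathcal A$ lie in Euclidean unit balls of arbitrary dimension. Following Model$_b$ of [1], a network reads the concatenation $x=(p,a)$. Let $\mathcal F_R$ be the class of bias-free ReLU networks of depth $l\ge2$ and any width with $\prod_i\|W^{(i)}\|_F\le R$. We normalize the margin to one and assume $R\ge1$. Positive constants $c,C$ depend only on $l$. We make the usual measurability assumptions.

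The training problems $p_1,\dots,p_n\sim\mu$ and algorithms $a_1,\dots,a_K\sim\nu$ are independent. In the notation of [1], $n=|\mathcal S_{\mathcal P}|$ and $K=|\mathcal S_{\mathcal A}|$. Given the features, the cells receive independent labels $y_{ij}\in\{\pm1\}$ from a conditional law shared by training and test data.

The labels are *realizable* if $y=\operatorname{sign}f^*$ for some $f^*\in\mathcal F_R$ with $|f^*|\ge1$ on $\mathcal P\times\mathcal A$. A network $f$ *fits* the table if $y_{ij}f(p_i,a_j)\ge1$ in every cell.

### 2.2 Problem, Algorithm and Joint Shift

Test pairs follow a distribution $Q$ with marginals $Q_P$ and $Q_A$. It need not be a product, because the algorithm that is run usually depends on the problem.

**Definition 1 (Shift Factors).** Let $w_P=dQ_P/d\mu$, $w_A=dQ_A/d\nu$ and $w=dQ/d(\mu\times\nu)$. The shift is bounded by $(\rho_P,\rho_A,\rho)$ if
$$\mathbf E_\mu w_P^2\le\rho_P,\qquad \mathbf E_\nu w_A^2\le\rho_A,\qquad \mathbf E_{\mu\times\nu}w^2\le\rho .$$
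Each left side is one plus a $\chi^2$-divergence. If $\rho=\infty$, the density $w$ need not exist. We write
$$u_P=\rho_P/n,\qquad u_A=\rho_A/K,\qquad u=\rho/(nK).$$

The test error of a network is $Error_{\mathcal T}(f)=\Pr_Q(yf\le0)$. Its weighted training error is
$$Error^w_{\mathcal S}(f)=\frac1{nK}\sum_{i,j}w(p_i,a_j)\,\mathbf 1[y_{ij}f(p_i,a_j)<1].$$

**Definition 2 (Minimax Error).** $\mathcal E$ is the least expected test error that a learner can guarantee over all realizable instances with shift bounded by $(\rho_P,\rho_A,\rho)$. The learner may know $\mu,\nu,Q$ and may output any randomized predictor.

## 3 Generalization Error under $\chi^2$-Bounded Shift

We first record a weighted form of a standard bound. Let $\phi(t)=\min\{1,(1-t)_+\}$ and $\kappa=\sqrt2\,(1+\sqrt{2l\ln2})$.

**Lemma 1** (following from [14])**.** *Let $(c_i,x_i,y_i)_{i\le m}$ be i.i.d. with $c_i\ge0$, $\|x_i\|\le\sqrt2$ and $y_i\in\{\pm1\}$. Then*
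$$\mathbf E\sup_{f\in\mathcal F_R}\Big[\mathbf E\,c_1\phi(y_1f(x_1))-\frac1m\sum_ic_i\phi(y_if(x_i))\Big]\le2\kappa R\sqrt{\frac{\mathbf Ec_1^2}{m}}.$$

*Proof.* Theorem 1 of [14] states that, for any inputs $z_i$ and independent uniform signs $\sigma_i$,
$$\mathbf E\sup_{f\in\mathcal F_R}\sum_i\sigma_if(z_i)\le(1+\sqrt{2l\ln2})\,R\Big(\sum_i\|z_i\|^2\Big)^{1/2}.\tag{1}$$
Symmetrization and contraction [15] bound the left side of the lemma by $\frac2m\mathbf E\sup_f\sum_i\sigma_ic_if(x_i)$. Since $c_if(x_i)=f(c_ix_i)$, the claim follows from (1) and Jensen's inequality. ∎

To handle the dependence between cells, we apply Lemma 1 once to the columns and once to the rows.

**Theorem 1.** *For any label distribution and any $\rho<\infty$,*
$$\mathbf E\sup_{f\in\mathcal F_R}\big[Error_{\mathcal T}(f)-Error^w_{\mathcal S}(f)\big]\le2\kappa R\big(\sqrt{u_A}+\sqrt{u_P+u}\big).$$
*In particular, the right side bounds the expected test error of any learner that fits the table. Such a learner needs no knowledge of $Q$.*

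*Proof.* Define
$$L(f)=\mathbf E_Q\phi(yf),\qquad L_A(f)=\frac1K\sum_j\mathbf E_{p\sim\mu,\,y}\big[w(p,a_j)\phi(yf(p,a_j))\big],$$
$$L_S(f)=\frac1{nK}\sum_{i,j}w(p_i,a_j)\phi(y_{ij}f(p_i,a_j)).$$
Then $Error_{\mathcal T}\le L$ and $L_S\le Error_{\mathcal S}^w$.

For each $j$, draw $p_j'\sim Q(\cdot\mid a_j)$ and a label $y_j'$ for $(p_j',a_j)$. The average of the i.i.d. terms $w_A(a_j)\phi(y_j'f(p_j',a_j))$ has mean $L(f)$. Its conditional mean given the algorithms is $L_A(f)$. Jensen's inequality and Lemma 1 give $\mathbf E\sup_f(L-L_A)\le2\kappa R\sqrt{u_A}$.

Now condition on the algorithms. Put $c_i=\frac1K\sum_jw(p_i,a_j)$, and draw a column $J_i$ with probabilities proportional to $w(p_i,a_j)$, arbitrarily if $c_i=0$. The terms $c_i\phi(y_{iJ_i}f(p_i,a_{J_i}))$ are i.i.d. with mean $L_A(f)$. Given the whole table, their average has mean $L_S(f)$. Unconditionally, $\mathbf Ec_i^2\le\rho_P+\rho/K$. The same two inequalities give $\mathbf E\sup_f(L_A-L_S)\le2\kappa R\sqrt{u_P+u}$. ∎

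This bound grows without limit in $\rho$. The minimax error does not, because a network on concatenated features can distinguish only boundedly many algorithms.

**Theorem 2.** *For every $\rho\le\infty$,*
$$\mathcal E\le2\kappa R\sqrt{\max(u_P,u_A)}+e^{CR^2}\sqrt{\min(u_P,u_A)}.$$

*Proof.* By symmetry, assume $u_P\le u_A$. Call each function $y(\cdot,a)$ on $\mathcal P$ a *pattern*.

Let $V$ be the algorithm block of the first layer of $f^*$, divided by $\|W^{(1)}\|_F$. Then $\|V\|_F\le1$ and $|f^*(p,a)-f^*(p,a')|\le R\|V(a-a')\|$. Algorithms with different patterns therefore satisfy $\|V(a-a')\|\ge2/R$. Sudakov's inequality [15] states that $T$ points $v_t$ at mutual distances at least $\delta$ satisfy $\delta\sqrt{\ln T}\le C\,\mathbf E\max_t\langle G,v_t\rangle$, where $G$ is standard Gaussian. Since $\mathbf E\|V^{\mathsf T}G\|\le1$, there are $T\le e^{CR^2}$ patterns.

The learner has two stages. First, it fits each column with margin one by a function $f(\cdot,b)$, where $f\in\mathcal F_R$ and $\|b\|\le1$. It uses a fixed rule that sees only $p_1,\dots,p_n$ and the labels of that column. These functions are networks of norm at most $R$ on the input $(p,1)$. For each fixed pattern, Lemma 1 with weights $w_P(p_i)$ bounds the expected $Q_P$-error of the rule by $2\kappa R\sqrt{u_P}$.

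Let $B\subseteq\mathcal P$ be the union of the error sets of this rule over all $T$ patterns. Then $B$ is independent of the training algorithms, and
$$\mathbf E\,Q_P(B)\le2\kappa RT\sqrt{u_P}.$$

Second, the learner draws $p_j'\sim Q(\cdot\mid a_j)$ and labels $(p_j',a_j)$ using the fit for column $j$. It returns a network $\hat f\in\mathcal F_R$ that minimizes the margin error on these $K$ pairs, with weights $w_A(a_j)$.

The weighted fraction of wrong labels is at most $\xi=\frac1K\sum_jw_A(a_j)\mathbf 1[p_j'\in B]$, and $\mathbf E\xi=\mathbf E\,Q_P(B)$. Comparison with $f^*$ shows that $\hat f$ has weighted margin error at most $2\xi$ on the true labels. Lemma 1 gives $\mathbf E\,Error_{\mathcal T}(\hat f)\le2\mathbf E\xi+2\kappa R\sqrt{u_A}$. ∎

For the lower bounds, we need a small network that tests whether a problem and an algorithm carry the same tag.

**Lemma 2.** *Index problems by $(g,t)\in[N]\times[T]$ and algorithms by $(s,t')\in\{0,1\}\times[T]$. Call $g$ the type and $t,t'$ the tags. There are features such that, for every $d\ge1$ and $A\subseteq[N]$ with $|A|\le d$, the labeling*
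$$y=+1\iff t=t'\ \text{ and }\ s=\mathbf 1_A(g)$$
*is realizable with norm $C(\sqrt d+\sqrt{\ln2T})$. The roles of problems and algorithms may be exchanged.*

*Proof.* Let $k=\lceil16\ln2T\rceil$. By Hoeffding's inequality and a union bound, there are $z_1,\dots,z_T\in\{\pm k^{-1/2}\}^k$ that differ pairwise in at least $k/4$ coordinates. Use the features $(e_g,z_t,1)/\sqrt3$ and $(s,z_{t'})/\sqrt2$, and set
$$f=1-2\,|\mathbf 1_A(g)-s|-\frac4{\sqrt k}\|z_t-z_{t'}\|_1 .$$
This equals $1$ on positive pairs and is at most $-1$ elsewhere.

Each absolute value is a sum of two ReLUs. Hence $f=\sum_rv_r(\langle\omega_r,x\rangle)_+$ with $\sum_r|v_r|\|\omega_r\|\le C(\sqrt d+\sqrt k)$. After rescaling each neuron so that $|v_r|=\|\omega_r\|$, this sum is the product of the two Frobenius norms. Carrying $(f_+,(-f)_+)$ through further layers costs a factor of at most $2^{(l-1)/2}$. ∎

**Theorem 3.** *Let*
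$$\Psi(\zeta)=\min\Big\{1,\ R\sqrt{u_P}+R\sqrt{u_A}+\min\big\{R\sqrt u,\ e^{\zeta R^2}\sqrt{\min(u_P,u_A)}\big\}\Big\}.$$
*For all $n,K\ge1$, $R\ge C$ and $2\le\rho_P,\rho_A\le\rho$,*
$$c\,\Psi(c)\le\mathcal E\le C\,\Psi(C).$$

*Proof.* The upper bound combines Theorems 1 and 2. For the lower bound, take a small constant $\zeta>0$ and put $d=\lfloor\zeta R^2\rfloor\ge1$. By Lemma 2, up to $16e^{4\zeta R^2}+2$ tags can be used within norm $R$.

Let $A$ be a uniformly random subset of $[d]$, and give every algorithm $s=1$. With probability $\alpha$ a problem is uniform on $[d]\times[T]$, and otherwise it has tag $T+1$. With probability $\beta$ an algorithm has a uniform tag in $[T]$, and otherwise it has tag $T+2$.

Let $Q_0$ be $\mu\times\nu$ conditioned on equal tags, and put $Q=(1-q)\,\mu\times\nu+qQ_0$. The problem, algorithm and joint $\chi^2$-divergences are
$$q^2(1/\alpha-1),\qquad q^2(1/\beta-1),\qquad q^2\big(T/(\alpha\beta)-1\big).\tag{2}$$
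It suffices to keep these below $\rho_P/2$, $\rho_A/2$ and $\rho/2$.

The bit $\mathbf 1_A(g)$ affects only cells with type $g$ and equal tags. The table contains such a cell with probability at most
$$\min\{n\alpha/d,\ nK\alpha\beta/(dT)\}.\tag{3}$$
If there is no such cell, the bit is uniform given the data. So whenever (3) is at most $1/2$, every learner has error at least $q/4$ on average over $A$.

*Marginal terms.* Take $T=\beta=1$, $\alpha=\min\{1,d/(2n)\}$ and $q=\min\{1,\sqrt{\alpha\rho_P/2}\}$. The requirements on (2) and (3) hold. Together with the transposed construction, this gives
$$\mathcal E\ge\tfrac18\min\big\{1,\sqrt{d\max(u_P,u_A)}\big\}.\tag{4}$$

*Joint term.* Take
$$q=\min\big\{1,\ \sqrt{du/8},\ e^{\zeta R^2}\sqrt{\min(u_P,u_A)}\big\},\qquad\alpha=\frac{2q^2}{\rho_P},\qquad\beta=\frac{2q^2}{\rho_A}.$$
Put $\tau=2nK\alpha\beta/d=8q^4/(d\,u_Pu_A)$. If $\tau<1$, then $q\le\sqrt{d\max(u_P,u_A)}$, and (4) gives $\mathcal E\ge q/8$.

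Otherwise let $T=\lceil\tau\rceil\le2\tau\le16e^{4\zeta R^2}$. Then (3) is at most $1/2$. The marginal divergences are within their limits, and the joint divergence is at most $4q^2nK/d\le\rho/2$. Hence $\mathcal E\ge q/4$. Combining either case with (4) proves the theorem. ∎

Theorem 3 shows how far Corollary 4 of [1] can be improved. In the joint term, the exponent of $\rho$ falls from $3/4$ to $1/2$, and the exponent of $1/(nK)$ rises from $1/4$ to $1/2$. Both new exponents are optimal. The marginal terms, however, must be added. With $K$ fixed and $n\to\infty$, the slack in [1] vanishes while (4) does not, so that corollary cannot hold for a full table.

The theorem also makes the advice on model size precise. Take $n=K$ and $\rho_P=\rho_A=2$. If $R^2\le c\ln n$, the minimax error vanishes under every joint shift, including singular ones. If $R^2\ge C\ln n$, it has order $\min\{1,R/\sqrt n+R\sqrt\rho/n\}$.

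## 4 Independent Test Samples inside a Performance Table

The gain from $\min(n,K)$ to $nK$ is not special to networks. We now show that it is a property of the table itself.

**Theorem 4.** *Let $w_P\le\lambda_P$, $w_A\le\lambda_A$ and $w\le\lambda$. Suppose that $m\ge2$ and*
$$n\ge512\,m\lambda_P,\qquad K\ge512\,m\lambda_A,\qquad nK\ge512\,m\lambda\ln m.\tag{5}$$
*There is a randomized procedure, using $\mu,\nu,Q$ and the training features, whose outputs $X_1,\dots,X_m$ are exactly i.i.d. with law $Q$. With probability at least $1-1/m$, they are the feature pairs of $m$ cells in distinct rows and distinct columns.*

*Proof.* Put $\varepsilon=16m/(nK)$ and $\theta=\varepsilon w$, so that $\theta\le b:=1/(32\ln m)<1$. Give each cell a coin with heads probability $\theta(p_i,a_j)$, independently given the features.

Scan the cells in a fixed order. A cell is *open* if no earlier flagged cell shares its row or column. At an open cell, inspect the coin. On heads, *flag* the cell and reveal its two features. Skip all other cells. The history $H$ consists of everything revealed so far, including the auxiliary choices made below. Those choices depend only on revealed data and fresh randomness.

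*Step 1: earlier rejections bias an open cell only slightly.* For a fixed pair $x=(p,a)$, define
$$\Delta(x)=\sum_{j}\theta(p,a_j)+\sum_i\theta(p_i,a).$$
This is a sum of independent variables in $[0,b]$, with mean at most $16m(\lambda_P/n+\lambda_A/K)\le1/16$. Using $e^v\le1+2v$ on $[0,1]$, we obtain
$$\Pr(\Delta(x)>1/2)\le e^{-1/(2b)}\,\mathbf Ee^{\Delta(x)/b}\le e^{-3/(8b)}=m^{-12}.\tag{6}$$

Suppose the current cell $(i,j)$ is open, so that $p_i$ and $a_j$ are unrevealed. As a function of the unrevealed features, the likelihood of $H$ is proportional to the product of $1-\theta$ over the inspected, unflagged cells.

Condition also on all features other than $p_i$ and $a_j$. The density of $(p_i,a_j)$ with respect to $\mu\times\nu$ is then $D(x)/\int D$, where $D$ collects the factors in row $i$ or column $j$. We have $\int D\le1$ and $D(x)\ge1-\Delta(x)$. Averaging over the other features, the density $g_H$ of $(p_i,a_j)$ given $H$ satisfies
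$$g_H(x)\ge\tfrac12\Pr(\Delta(x)\le1/2\mid H).\tag{7}$$

*Step 2: the bias can be corrected.* Given $H$, the open cell is flagged with features in $dx$ with probability $\varepsilon g_H(x)\,Q(dx)$. Emit a flagged pair with probability $\min\{1,1/(2g_H(x))\}$. The emitted pair then has the sub-probability law $\varepsilon\min\{g_H,1/2\}\,dQ$.

On the event that nothing is emitted, use fresh randomness to emit an *artificial* pair with total sub-probability law $\varepsilon(1/2-g_H)_+\,dQ$. This is possible because the two laws add up to $(\varepsilon/2)Q$, which has mass below one.

Whatever the history, an open step now emits a pair with probability $\varepsilon/2$, and that pair has law $Q$. The outcomes of successive open steps are therefore i.i.d. After the scan ends, continue them with independent copies. The first $m$ emitted pairs $X_1,\dots,X_m$ are i.i.d. with law $Q$.

*Step 3: the emitted pairs come from the table.* We exclude three events.

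First, by (6) and (7), the expected number of artificial pairs during the scan is at most $nK(\varepsilon/2)m^{-12}=8m^{-11}\le1/(4m)$.

Second, let $F$ be the number of heads among all $nK$ coins. Its mean is $16m$. Coins that share neither a row nor a column are independent, so
$$\operatorname{Var}F\le16m+nK^2\varepsilon^2\lambda_P+Kn^2\varepsilon^2\lambda_A\le17m.$$
Chebyshev's inequality gives $\Pr(F>128m)\le1/(4m)$. Each flag closes at most $n+K$ cells, and $128m\le\min(n,K)/4$. Thus $F\le128m$ leaves at least $nK/2$ open steps.

Third, the number of emissions in the first $\lceil nK/2\rceil$ steps of the i.i.d. sequence is binomial with mean at least $4m$. By Chebyshev's inequality, it is below $m$ with probability at most $4/(9m)$.

The three probabilities sum to less than $1/m$. Outside these events, every $X_r$ comes from a flagged cell, and flagged cells share no row or column. ∎

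The procedure never reads a label. The labels of the chosen cells therefore have the correct conditional law, which gives the following consequence.

**Corollary 1.** *Consider any learner that has expected loss $r$ when trained on $m$ i.i.d. test examples, for a loss in $[0,1]$. Under (5), and given $\mu,\nu,Q$, expected loss $r+1/m$ is attainable from the table. This holds for every model and every label distribution.*

None of the three conditions in (5) can be dropped. Take $Q=Q_0$ from the proof of Theorem 3, for which $\lambda_P=1/\alpha$, $\lambda_A=1/\beta$ and $\lambda=T/(\alpha\beta)$. The expected numbers of usable rows, columns and cells are $n/\lambda_P$, $K/\lambda_A$ and $nK/\lambda$. Each must be at least $m/2$.

Ordinary rejection sampling needs no logarithm. For a table, the logarithm is necessary, however large the constant in the first two conditions is.

**Theorem 5.** *Fix an integer $L\ge1$. There are instances with $m\to\infty$, $n=K=Lm$, $\lambda_P=\lambda_A=1$ and*
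$$nK\ge c\,m\lambda\,\frac{\ln m}{\ln2L}$$
*in which every procedure with i.i.d. outputs as in Theorem 4 succeeds with probability tending to zero.*

*Proof.* Put $\eta=1/(64L^2)$, $T=(4/\eta)^k$ and $m=\eta kT$, and let $k\to\infty$. Take $\mu$ and $\nu$ uniform on $T$ tags, and take $Q$ uniform on pairs with equal tags. Then $\lambda=T$, $nK/(m\lambda)=k/64$ and $\ln m\le Ck\ln2L$.

In $m$ i.i.d. test pairs, a given tag occurs at least $k$ times with probability at least
$$\binom mkT^{-k}(1-1/T)^m\ge(\eta e^{-2\eta})^k\ge(\eta/2)^k.$$
Multinomial counts are negatively associated [16]. Hence some tag occurs at least $k$ times with probability at least $1-e^{-2^k}$.

To contain such a sample, the table needs $k$ rows and $k$ columns with one common tag. This has probability at most $T(eL\eta)^{2k}\le T(\eta/8)^k=2^{-k}$. ∎

## 5 Regret of Selection among Unseen Algorithms

Selection creates a joint shift even when the populations do not change. Assume realizable labels, and read $y(p,a)=+1$ as "$a$ solves $p$". A selector $\pi$ receives a new problem $p\sim\mu$ and new independent candidates $b_1,\dots,b_M\sim\nu$. It chooses one candidate without running any. Its *regret* is the probability that some candidate solves $p$ but the chosen one does not.

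**Definition 3 (Load).** A selector has load at most $\lambda_A$ if the law of its chosen algorithm has density at most $\lambda_A$ with respect to $\nu$. An instance is $\lambda_A$-*complementary* if some selector with zero regret has load at most $\lambda_A$.

Every instance is $M$-complementary. A bounded load means that the wins are spread over the algorithm population. For the upper bound, we combine Theorem 4 with the following i.i.d. result.

**Lemma 3** ([17, Theorem 1], case of zero empirical loss)**.** *Let a loss take values in $[0,1]$ and have an $S$-Lipschitz derivative. Let $\mathfrak R_m$ be the worst-case Rademacher complexity of a class on $m\ge2$ points. With probability at least $1-\delta$ over $m$ i.i.d. examples, every member with zero empirical loss has expected loss at most $C(S\,\mathfrak R_m^2\ln^3m+\ln(1/\delta)/m)$.*

**Theorem 6.** *Let $2\le\lambda_A\le M$ and*
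$$\Lambda=R^2\Big(\frac1n+\frac{\lambda_A}K+\frac M{nK}\Big).$$
*A learner that knows $\mu$ and $\nu$, but not $\lambda_A$, attains expected regret at most $C\min\{\sqrt\Lambda,\ \Lambda\ln^4(3n)\}$ on every $\lambda_A$-complementary instance. If $R^2\ge C\ln M$, every learner has expected regret at least $c\min\{1,\Lambda\}$ on some such instance.*

*Proof. Upper bound.* Let $\mathcal V\subseteq\mathcal F_R$ be the set of networks that fit the table, and put $J_f(\pi)=\Pr(f(p,b_\pi)>0)$. The learner chooses $\hat\pi$ to maximize $\inf_{f\in\mathcal V}J_f(\pi)$ to within $1/n$.

Let $\pi^*$ have zero regret and load at most $\lambda_A$, and let $Q$ be the law of $(p,b_{\pi^*})$. Since $f^*\in\mathcal V$,
$$J_{f^*}(\hat\pi)\ge\inf_{f\in\mathcal V}J_f(\pi^*)-\frac1n\ge J_{f^*}(\pi^*)-\sup_{f\in\mathcal V}Error_{\mathcal T}(f)-\frac1n .$$
The law $Q$ does not depend on the table, and it satisfies $w_P=1$, $w_A\le\lambda_A$ and $w\le M$. Theorem 1 bounds the expected supremum by $C\sqrt\Lambda$.

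For the second bound, put $m=\lfloor R^2/(512\Lambda\ln3n)\rfloor$. The claim is trivial if $m<2$. Otherwise (5) holds, so with probability at least $1-1/m$ every $f\in\mathcal V$ has margin one on $m$ i.i.d. pairs from $Q$.

Apply Lemma 3 with $\delta=1/m$ to the margin loss that equals $(1+\cos\pi t)/2$ on $[0,1]$ and is constant on either side. By (1), $\mathfrak R_m\le\kappa R/\sqrt m$. The expected supremum is at most $CR^2\ln^3m/m\le C\Lambda\ln^4(3n)$.

*Lower bound, first and third terms.* Use Lemma 2 with $d=\lfloor cR^2\rfloor$ and a uniformly random $A\subseteq[d]$. Let $\nu$ be uniform on $\{0,1\}\times[M]$. A problem is uniform on $[d]\times[M]$ with probability
$$\alpha=\min\Big\{1,\ \frac d{2n}\max\Big(1,\frac MK\Big)\Big\},$$
and otherwise has tag $M+1$.

Consider the selector that chooses uniformly among the solving candidates, or among all candidates if none solves. Its chosen tag is uniform by symmetry, so its load is at most $2$.

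The table reveals $\mathbf 1_A(g)$ with probability at most $(n\alpha/d)\min(1,K/M)\le1/2$. For a test problem $(g,t)$ with $t\le M$, the portfolio contains both $(0,t)$ and $(1,t)$ with probability at least
$$M(M-1)(2M)^{-2}(1-1/M)^{M-2}\ge1/(8e).$$
A solver is then present, and a learner that has not seen the bit misses it with probability at least $1/2$. The regret is at least $\alpha/(32e)$.

*Lower bound, second term.* Exchange the roles in Lemma 2. Put
$$T=\lceil2M/\lambda_A\rceil,\qquad h=M/T\in[\lambda_A/3,\lambda_A/2],\qquad N=32\max\{K,\lceil hd\rceil\}.$$
Problems have $s=1$ and a uniform tag in $[T]$. Algorithms are uniform on $[N]\times[T]$, and $A$ is a uniformly random $d$-subset of $[N]$. An algorithm solves a problem exactly when the tags match and its type lies in $A$. The selector above chooses a given candidate with probability at most $1/T+1/M$, whatever that candidate's features. Its load is therefore at most $h+1\le\lambda_A$.

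Call a candidate *fresh* if its tag matches the test problem and its type occurs neither in training nor in another matching candidate. Let $E$ be the event that at least two candidates are fresh, exactly one candidate solves the problem, and that solver is fresh. Permuting the fresh types within $A$ preserves the prior, the training labels and $E$. Given $E$, every learner therefore fails with probability at least $1/2$.

A given candidate solves the problem with probability $d/(NT)$. Condition on this. Another candidate has the matching tag with probability at least $1-e^{-h/2}\ge1/4$. Take the first such candidate as a decoy. The event $E$ then holds unless one of the following occurs:

- another candidate solves the problem, with probability at most $hd/N$;
- the type of the solver or the decoy occurs in training, with probability at most $2K/N$;
- a further matching candidate has the decoy's type, with probability at most $h/N$.

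These probabilities sum to at most $1/8$. Summing over the possible unique solvers gives $\Pr(E)\ge hd/(8N)\ge c\min\{1,\lambda_Ad/K\}$. The larger of the two lower bounds is at least $c\min\{1,\Lambda\}$. ∎

For $R^2\ge C\ln M$, the minimax regret thus vanishes exactly when $\Lambda\to0$. Without complementarity, $\lambda_A=M$, and the portfolio must satisfy $M=o(K/R^2)$. With bounded load and $n,K\gg R^2$, the condition becomes $M=o(nK/R^2)$. Additional training problems can then replace additional training algorithms.

## 6 Conclusion

A table of $n$ problems by $K$ algorithms has three sample sizes. Problem shift is offset by $n$, algorithm shift by $K$, and a change in how the two are paired by $nK$. For the predefined feature-based model, we proved matching upper and lower bounds for all three effects and found that the last one saturates for small networks. The same three quantities govern how many independent test pairs the table contains and how many unseen algorithms a selector can handle.

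Some gaps remain. The constants in $e^{\Theta(R^2)}$ and their dependence on depth are not matched, and Theorem 6 leaves a logarithmic factor in the regret. The procedures in Theorems 2, 4 and 6 use knowledge of the feature distributions, and we do not claim that they are computationally efficient.

## References

[1] X. Wu, Y. Zhong, J. Wu, Y. Huang, S. Wu, and K. C. Tan, "Unlock the power of algorithm features: A generalization analysis for algorithm selection," arXiv:2405.11349, 2024.

[2] P. Kerschke, H. H. Hoos, F. Neumann, and H. Trautmann, "Automated algorithm selection: Survey and perspectives," *Evolutionary Computation*, 2019.

[3] C. Cortes, Y. Mansour, and M. Mohri, "Learning bounds for importance weighting," *NeurIPS*, 2010.

[4] C. Ma, R. Pathak, and M. J. Wainwright, "Optimally tackling covariate shift in RKHS-based nonparametric regression," *Annals of Statistics*, 2023.

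[5] C. Xu, H. Xu, S. Kumar, and D. Wang, "Optimal neural estimation for high-dimensional nonparametric regression under multisource covariate shift," arXiv:2610.40331, 2026.

[6] Y. Wang, Z.-C. Guo, and J. Ramon, "Learning from networked examples," *ALT*, 2017.

[7] Y. Wang, Y. Wang, X. Liu, and J. Pu, "On the ERM principle with networked data," *AAAI*, 2018.

[8] B. S. Graham, F. Niu, and J. L. Powell, "Minimax risk and uniform convergence rates for nonparametric dyadic regression," arXiv:2012.08444, 2020.

[9] W. Hoeffding, "A class of statistics with asymptotically normal distribution," *Annals of Mathematical Statistics*, 1948.

[10] A. El Gamal and E. C. van der Meulen, "A proof of Marton's coding theorem for the discrete memoryless broadcast channel," *IEEE Transactions on Information Theory*, 1981.

[11] J. Liu, M. H. Yassaee, and S. Verdú, "Sharp bounds for mutual covering," *IEEE Transactions on Information Theory*, 2019.

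[12] R. Magen and O. Shamir, "Initialization-dependent sample complexity of linear predictors and neural networks," *NeurIPS*, 2023.

[13] T. Xie, C.-A. Cheng, N. Jiang, P. Mineiro, and A. Agarwal, "Bellman-consistent pessimism for offline reinforcement learning," *NeurIPS*, 2021.

[14] N. Golowich, A. Rakhlin, and O. Shamir, "Size-independent sample complexity of neural networks," *COLT*, 2018.

[15] M. Ledoux and M. Talagrand, *Probability in Banach Spaces*. Springer, 1991.

[16] K. Joag-Dev and F. Proschan, "Negative association of random variables with applications," *Annals of Statistics*, 1983.

[17] N. Srebro, K. Sridharan, and A. Tewari, "Smoothness, low noise and fast rates," *NeurIPS*, 2010.
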